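\documentclass[11pt]{article}
\usepackage{amsmath, amsfonts, amssymb, amsthm, fullpage}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Aip}{\mathcal{A}}
\newcommand{\Aipp}{\hat{\Aip}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\title{On the largest average of the Airy process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baik and Liu found that averaging the parabolic Airy process with its time reversal, and taking the supremum, gives the maximum of two independent GUE Tracy-Widom random variables. We prove that the supremum of all weighted averages with center of mass at the origin is stochastically dominated by the maximum of four such variables, and that the number four is optimal. The proof uses non-intersecting Brownian bridges and an identity for Hankel operators. We also give a formula for the law of this supremum, and a maximal inequality with constant four which applies to the narrow wedge KPZ equation as well.
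\end{abstract}

\section{Introduction and results}

\subsection{Averages of the Airy process}

We begin with two definitions.

\begin{defn}
We write $F_1$ and $F_2$ for the GOE and GUE Tracy-Widom distribution functions \cite{TW94, TW96}. The Airy process $\Aip(\tau)$ of \cite{PS02} is stationary and has marginal $F_2$. Its parabolic version is $\Aipp(\tau):=\Aip(\tau)-\tau^2$.
\end{defn}

\begin{defn}
A \emph{centered average} of a continuous function $h$ is a finite sum $\sum_i w_i h(\tau_i)$ with $w_i\ge 0$, $\sum_i w_i=1$ and $\sum_i w_i\tau_i=0$. Let $C(h)$ be the supremum of all centered averages of $h$, and put $\CC:=C(\Aipp)$.
\end{defn}

Thus $C(h)$ is the height at the origin of the least concave majorant of $h$. It is also the supremum of the two-point averages
\begin{equation}
h[\alpha,\beta]:=\frac{\beta h(-\alpha)+\alpha h(\beta)}{\alpha+\beta},\qquad \alpha,\beta>0 .
\end{equation}

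Two suprema of averages of $\Aipp$ are well understood. If the condition on the center of mass is dropped, one obtains the maximum $\MM:=\max_\tau\Aipp(\tau)$.

\begin{thm}[\cite{J03}]\label{thm:J}
For all $x\in\R$, we have $\Prob[\MM\le x]=F_1(2^{2/3}x)$.
\end{thm}

If only the averages with $\alpha=\beta$ are kept, one obtains the identity of Baik and Liu.

\begin{thm}[\cite{BL13}]\label{thm:BL}
For all $x\in\R$,
\begin{equation}
\Prob\left[\sup_{\tau\in\R}\frac{\Aipp(\tau)+\Aipp(-\tau)}2\le x\right]=F_2(x)^2 .
\end{equation}
\end{thm}

So the time reversal raises the exponent of $F_2$ from one to two. One may try to gain more by using unequal weights, a nonlinear reversal of time, or three or more points. Our main result determines the limit of all such attempts.

\begin{thm}\label{thm:main}
Let $x\in\R$ and $p:=1-F_2(x)$. Then
\begin{equation}\label{eq:main}
F_2(x)^4\;<\;1-4p+3p^2-2p^2\log p\;\le\;\Prob[\CC\le x]\;\le\;F_2(x)^2 .
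\end{equation}
\end{thm}

\begin{thm}\label{thm:sharp}
Both exponents in~\eqref{eq:main} are optimal:
\begin{equation}\label{eq:sharp}
\lim_{x\to+\infty}\frac{\log\Prob[\CC\le x]}{\log F_2(x)}=4,
\qquad
\lim_{x\to-\infty}\frac{\log\Prob[\CC\le x]}{\log F_2(x)}=2 .
\end{equation}
\end{thm}

Hence the supremum of any family of centered averages is stochastically dominated by the maximum of four independent GUE Tracy-Widom random variables. The full family has asymptotically twice the upper tail of the symmetric family. The last inequality in~\eqref{eq:main} and the second limit in~\eqref{eq:sharp} are easy consequences of Theorems~\ref{thm:J} and~\ref{thm:BL}. That limit shows that no family of centered averages has a supremum with distribution function exactly $F_2^\kappa$, $\kappa>2$. The new assertions are the lower bound and its optimality.

Theorem~\ref{thm:BL} was deduced from the rotationally symmetric last passage model of \cite{BR01}. A general average does not come from such a symmetry, and we work with non-intersecting Brownian bridges instead. Given the positions of the bridges at time zero, the event in question is controlled by the product of two independent uniform random variables. The resulting bound averages to a determinant, which in the limit splits into two Tracy-Widom factors.

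Concave majorants have been studied in detail for Brownian motion \cite{G83, OP22} and for Brownian motion minus a parabola \cite{G89}. For Brownian motion on $[0,\infty)$, the majorant at time $1$ has density $4y\bar\Phi(y)$, $y>0$, where $\bar\Phi$ is the Gaussian tail (see \cite{OP22}), so a factor four is already visible there. In the KPZ class, slopes of concave majorants describe competition interfaces \cite{RV21}. We are not aware of earlier results on the law of the height $\CC$ beyond the bounds $F_1(2^{2/3}x)\le\Prob[\CC\le x]\le F_2(x)^2$ given by Theorems~\ref{thm:J} and~\ref{thm:BL}. The first of these is not bounded below by any power of $F_2$, since $1-F_1(2^{2/3}x)$ is of order $x^{3/4}(1-F_2(x))$ as $x\to+\infty$. An exact formula for the law of $\CC$ is given in Section~\ref{sec:formula}.

\subsection{Processes with a Gibbs property}

A slightly weaker form of the lower bound needs no exact formulas and holds more widely.

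\begin{defn}\label{defn:gibbs}
A continuous process $h$ on $\R$ is \emph{Gibbsian} if it can be coupled with a continuous process $h_2$ so that the following holds for each compact interval $I$. Given $h_2$, and given $h$ off the interior of $I$, the law of $h$ on $I$ is that of a Brownian bridge (of a fixed variance, between the given end values) reweighted by $\Phi_I$. Here either $\Phi_I=1_{\{h>h_2\text{ on }I\}}$ for all $I$, or $\Phi_I=\exp(-\int_I e^{h_2-h})$ for all $I$.
\end{defn}

The process $\Aipp$ is Gibbsian, with variance $2$ and the first weight \cite{CH14}. So is the narrow wedge solution of the KPZ equation at any fixed positive time, with the second weight \cite{CH16}.

\begin{thm}\label{thm:gibbs}
If $h$ is Gibbsian, then for all $x\in\R$,
\begin{equation}\label{eq:four}
\Prob[C(h)>x]\le 4\,\Prob[h(0)>x].
\end{equation}
If $\mathcal N$ is a deterministic set of pairs $(\alpha,\beta)\in(0,\infty)^2$ whose intervals $[-\alpha,\beta]$ are nested, then
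\begin{equation}\label{eq:two}
\Prob\Big[\sup_{(\alpha,\beta)\in\mathcal N}h[\alpha,\beta]>x\Big]\le 2\,\Prob[h(0)>x].
\end{equation}
\end{thm}

By Theorems~\ref{thm:sharp} and~\ref{thm:BL}, neither constant can be lowered when $h=\Aipp$. The bound~\eqref{eq:two} is L\'evy's inequality combined with the usual resampling argument of \cite{CH14}, and we include it for comparison. It shows that every nested family, that is, every monotone reversal of time, gives a distribution function at least $F_2^2-(1-F_2)^2$. We do not know whether the term $(1-F_2)^2$ can be removed.

\section{Proof of Theorem~\ref{thm:main}}

The last inequality in~\eqref{eq:main} follows from Theorem~\ref{thm:BL}. For the first, write $F=1-p$. The second member of~\eqref{eq:main} minus $F^4$ equals $p^2(-2\log(1-F)-2F-F^2)$, which is positive. We now prove the middle inequality.

Two elementary facts will be used here and in Section~\ref{sec:gibbs}. Since $h[\alpha,\beta]-x$ is a positive multiple of $(h(\beta)-x)/\beta+(h(-\alpha)-x)/\alpha$,
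\begin{equation}\label{eq:slopes}
C(h)>x\iff R_++R_->0,\qquad R_\pm:=\sup_{\tau>0}\frac{h(\pm\tau)-x}{\tau}.
\end{equation}
This also holds for a function on a bounded interval around $0$, with all suprema restricted to that interval. Next, if $U$ and $U'$ are independent and uniform on $(0,1)$, then
\begin{equation}\label{eq:unif}
\Prob[UU'\le\eta]=\eta(1-\log\eta)\le e^{-\theta}+\theta\eta,\qquad 0\le\eta\le1,\quad\theta\ge0 .
\end{equation}
The inequality follows by minimizing over $\theta$.

\subsection{Non-intersecting Brownian bridges}

Let $N\ge2$, and let $B_1>\dots>B_N$ be standard Brownian bridges on $[-2,2]$, from $0$ to $0$, conditioned not to intersect. Let $\psi_k(y)$, $k\ge0$, be the orthonormal functions obtained from $y^ke^{-y^2/4}$ by the Gram-Schmidt procedure. In the $N\times N$ determinants below, $i,j$ range over $1,\dots,N$ and $k,l$ over $0,\dots,N-1$.

We recall two standard consequences of the Karlin-McGregor formula \cite{KM59}. First, $\lambda:=B(0)$ has the GUE density $\det(\psi_k(\lambda_i))^2$ on $\lambda_1>\dots>\lambda_N$. Second, given $\lambda$, the processes $B(t)$ and $B(-t)$, $0\le t\le2$, are independent and have the same law $\Prob_\lambda$. This law is the weak limit, as $\epsilon=(\epsilon_1>\dots>\epsilon_N)\to0$, of the law of non-intersecting bridges from $\lambda$ to $\epsilon$. By Theorem 3.1 of \cite{CH14} and Brownian scaling,
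\begin{equation}\label{eq:edge}
h_N(\tau):=N^{1/6}\big(B_1(2N^{-1/3}\tau)-2\sqrt N\big)
\end{equation}
converges in law to $\Aipp$, uniformly on compact sets.

Put $\xi:=2\sqrt N+N^{-1/6}x$, and take $N$ so large that $\xi>0$. Fix $\lambda$ with $\lambda_1<\xi$ and put $u_i:=\xi-\lambda_i>0$. Define
\begin{equation}
S:=\xi+2\sup_{0<t\le2}\frac{B_1(t)-\xi}{t},
\qquad
D_\pm(b):=\frac{\det\big((-u_i)^k\pm e^{-bu_i}u_i^k\big)}{\det\big((-u_i)^k\big)} .
\end{equation}
Thus $S\ge0$ is the least $b$ for which $B_1$ stays weakly below the segment from $(0,\xi)$ to $(2,b)$.

\begin{lem}\label{lem:S}
The following hold.
\begin{itemize}
\item[(a)] $\Prob_\lambda[S\le b]=D_-(b)$ for $b>0$.
\item[(b)] $0\le D_-(\xi)\le\frac12\big(D_-(\xi)+D_+(\xi)\big)\le1$.
\item[(c)] Under $\Prob_\lambda$, the variable $S$ has a log-concave density.
\end{itemize}
\end{lem}

\begin{proof}
(a) Up to factors depending only on $i$ or only on $j$, the heat kernel from $\lambda_i$ to $\epsilon_j$ in time $2$ is $e^{-u_i\epsilon_j/2}$. For $\epsilon_j<b$, a bridge between these points meets the segment with probability $e^{-u_i(b-\epsilon_j)}$. Apply the Karlin-McGregor formula with and without killing on the segment. The non-intersecting bridges from $\lambda$ to $\epsilon$ then avoid the segment with probability
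\begin{equation}\label{eq:ratio}
\frac{\det\big(e^{-u_i\epsilon_j/2}-e^{-bu_i}e^{u_i\epsilon_j/2}\big)}{\det\big(e^{-u_i\epsilon_j/2}\big)} .
\end{equation}
This tends to $D_-(b)$ as $\epsilon\to0$. Since $S$ is a continuous function of the path and $D_-$ is continuous, (a) follows.

(b) Put $z_i=\xi-B_i$ and consider the Weyl chambers of types $B$, $D$ and $A$,
\[
\{0<z_1<\dots<z_N\}\subset\{|z_1|<z_2<\dots<z_N\}\subset\{z_1<\dots<z_N\}.
\]
Let $\mathsf p$ be the heat kernel at time $2$, and $\Delta_\pm:=\det(\mathsf p(z_i-z_j')\pm\mathsf p(z_i+z_j'))$. By the reflection principle \cite{Gr99}, Brownian motion killed on leaving these chambers has transition densities $\Delta_-$, $\frac12(\Delta_-+\Delta_+)$ and $\det(\mathsf p(z_i-z_j'))$, respectively. These are nonnegative and increase with the chamber. Take $z_i=u_i$ and $z_j'=\xi-\epsilon_j$, divide by the third density, and let $\epsilon\to0$ as in~\eqref{eq:ratio}.

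(c) Macdonald's bounded Littlewood identity for Schur polynomials \cite[I.5, Example 16]{M95} gives, for distinct $q_i\in(0,1)$,
\begin{equation}\label{eq:mac}
\frac{\sum_{\nu_1\le m}s_\nu(q_1,\dots,q_N)}{\sum_\nu s_\nu(q_1,\dots,q_N)}
=\frac{\det\big(q_i^k-q_i^{m+2N-1}q_i^{-k}\big)}{\det(q_i^k)} .
\end{equation}
Take $q_i=e^{-\delta u_i}$ and $m=\lfloor b/\delta\rfloor$, and let $\delta\downarrow0$. Column operations replace $q_i^{\pm k}$ by $(q_i^{\pm1}-1)^k$, so the right side tends to $D_-(b)$.

On the left, expand $s_\nu$ as a sum over Gelfand-Tsetlin patterns $y^{(1)}\prec\dots\prec y^{(N)}=\nu$. We obtain Riemann sums for the function
\[
\exp\Big(-\sum_{i=1}^N u_i\big(|y^{(i)}|-|y^{(i-1)}|\big)\Big)
\]
on the convex cone of patterns with nonnegative real entries. Here $|y^{(i)}|$ is the sum of the $i$th row and $|y^{(0)}|=0$. The function is log-concave, and it is integrable because it is at most $e^{-u_1|y^{(N)}|}$. Hence $D_-$ is the distribution function of the coordinate $y^{(N)}_1$ under a log-concave density. Marginals of log-concave densities are log-concave by Pr\'ekopa's theorem \cite{P73}.
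\end{proof}

Set $D:=D_-(\xi)D_+(\xi)$. By Lemma~\ref{lem:S}(b), $0\le D\le1$.

\begin{lem}\label{lem:cond}
On the event $h_N(0)<x$, for all $\theta\ge0$,
\begin{equation}
\Prob[C(h_N)>x\mid\lambda]\le e^{-\theta}+\theta(1-D).
\end{equation}
\end{lem}

\begin{proof}
Let $S'$ be the analogue of $S$ for $B(-t)$. By~\eqref{eq:slopes}, $C(h_N)>x$ exactly when $S+S'>2\xi$. By Lemma~\ref{lem:S}(c), the function $G(b):=\Prob_\lambda[S>b]$ is continuous and log-concave. Hence $S+S'>2\xi$ implies
\[
G(S)G(S')\le G\Big(\frac{S+S'}2\Big)^2\le G(\xi)^2 .
\]
Given $\lambda$, the variables $G(S)$ and $G(S')$ are independent and uniform. By parts (a) and (b),
\begin{equation}\label{eq:BD}
G(\xi)^2=1-D_-(\xi)\big(2-D_-(\xi)\big)\le1-D .
\end{equation}
Now use~\eqref{eq:unif}.
\end{proof}

\subsection{A determinant that factorizes}

The advantage of $D$ over $G(\xi)^2$ is that its average has a simple limit. Let $H_f$ be the Hankel operator on $L^2(0,\infty)$ with kernel $f(s+t)$. It is trace class when $f$ is a Schwartz function.

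\begin{lem}\label{lem:hankel}
Let $f$ and $g$ be real Schwartz functions, and let $Y$ be the operator on $L^2(0,\infty)$ with kernel $Y(s,t)=\int_t^s f(s+t-w)g(w)\,dw$. Then $Y$ is trace class, $\tr Y=0$, and
\begin{equation}\label{eq:hankel}
\det(1-H_f^2-H_g^2+Y)=\det(1-H_f^2)\det(1-H_g^2).
\end{equation}
\end{lem}

\begin{proof}
For $\phi=\delta_0+k$ with $k\in L^1(\R)$ real, let $\tilde\phi$ be the reflection of $\phi$ about $0$. Let $W(\phi)$ be the identity plus the operator on $L^2(0,\infty)$ with kernel $k(s-t)$, and put $H(\phi):=H_k$. Then $W(\phi)^*=W(\tilde\phi)$. Splitting the convolution integral at $0$ gives
\begin{equation}\label{eq:WH}
W(\phi_1*\phi_2)=W(\phi_1)W(\phi_2)+H(\phi_1)H(\tilde\phi_2).
\end{equation}
The kernel of $(W(\phi)-1)H_g$ is $\int_t^\infty k(s+t-w)g(w)\,dw$. Subtracting its transpose, we find that
\begin{equation}\label{eq:Y}
Y=W(\phi)H_g-H_gW(\phi)^*\qquad\text{whenever $k=f$ on $(0,\infty)$.}
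\end{equation}
So $Y$ is trace class. It is real and antisymmetric, so its trace is zero.

When $f$ is replaced by $\zeta f$, both sides of~\eqref{eq:hankel} are entire in $\zeta$. We may therefore assume that $\int_0^\infty|f|<\frac12$. Then $H_f$ has norm less than $\frac12$ on $L^1(0,\infty)$, and the equation $v=f+H_fv$ has a solution with $\|v\|_1<1$. Extend $v$ by zero to $\R$ and put $\omega:=\delta_0+v$. By the Neumann series, $\tilde\omega$ has a convolution inverse. Define
\[
\phi=\delta_0+k:=\omega*\tilde\omega^{-1}.
\]
On $(0,\infty)$, the relation $\tilde\omega*\phi=\omega$ reads
\[
k(s)+\int_0^\infty v(t)k(s+t)\,dt=v(s).
\]
This equation for $k$ has only one solution in $L^1(0,\infty)$, since $\|v\|_1<1$, and $f$ is a solution. Hence $k=f$ on $(0,\infty)$.

Put $T:=W(\phi)$ and $V:=W(\omega)$. The operator $V$ is invertible because $\|V-1\|<1$. Since $\phi*\tilde\phi=\delta_0$ and $H(\tilde\omega)=0$, formula~\eqref{eq:WH} gives
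\[
TT^*=1-H_f^2,\qquad V^*T=V.
\]
Moreover $V^*H_g=H_gV$, as both have kernel $g(s+t)+\int_0^\infty v(r)g(s+t+r)\,dr$. Therefore $Z:=T^{-1}H_g=V^{-1}H_gV$ is similar to $H_g$. By~\eqref{eq:Y},
\[
1-H_f^2-H_g^2+Y=(T-H_g)(T+H_g)^*=\big[T(1-Z)(1+Z^*)T^{-1}\big]\,TT^* .
\]
The determinant of the right side is $\det(1-H_g)\det(1+H_g)\det(1-H_f^2)$.
\end{proof}

\begin{lem}\label{lem:limit}
For each $a\le x$,
\begin{equation}
\lim_{N\to\infty}\E\big[D\,1_{\{h_N(0)<a\}}\big]=F_2(a)F_2(2x-a).
\end{equation}
\end{lem}

\begin{proof}
The functions $(y-\xi)^ke^{-y^2/4}$, $k<N$, span the same space as the $\psi_k$, $k<N$. Evaluating them at $y=\xi\mp u_i$ shows that
\[
D_\pm(\xi)=\frac{\det\big(\psi_k(\lambda_i)\pm\psi_k(2\xi-\lambda_i)\big)}{\det(\psi_k(\lambda_i))}.
\]
The two denominators cancel the density of $\lambda$. By Andr\'eief's identity, the expectation equals
\begin{equation}\label{eq:andreief}
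\det\left(\int_{-\infty}^{2\sqrt N+N^{-1/6}a}\big(\psi_k(y)-\psi_k(2\xi-y)\big)\big(\psi_l(y)+\psi_l(2\xi-y)\big)\,dy\right).
\end{equation}
Change to the variable $N^{1/6}(y-2\sqrt N)$, and let $K_N$ be the orthogonal projection of $L^2(\R)$ onto the span of the rescaled $\psi_0,\dots,\psi_{N-1}$. Let $\rho$ be the reflection about $x$, let $\chi_a$ be multiplication by $1_{(a,\infty)}$, and put $a':=2x-a$. Since $\rho(1-\chi_a)\rho=\chi_{a'}$,
\[
(1-\rho)(1-\chi_a)(1+\rho)=1+\Lambda,\qquad\Lambda:=-\chi_a-\chi_{a'}+\rho\chi_{a'}-\chi_{a'}\rho .
\]
Thus~\eqref{eq:andreief} is $\det(1+K_N\Lambda K_N)$.

The Airy kernel is the projection $K=JJ^*$, where $J\colon L^2(0,\infty)\to L^2(\R)$ is the isometry with kernel $\Ai(y+s)$. The classical edge asymptotics (see, e.g., \cite{DG07}) state that the kernel of $K_N$ converges locally uniformly to that of $K$, and that $\tr\chi_cK_N\chi_c\to\tr\chi_cK\chi_c<\infty$ for each $c$. So $K_N\to K$ weakly, and hence strongly, since these are orthogonal projections. Also $\chi_cK_N\to\chi_cK$ in Hilbert-Schmidt norm, since there is weak convergence together with convergence of the norms. It follows that $K_N\Lambda K_N\to K\Lambda K$ in Hilbert-Schmidt norm.

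Let $f(s)=\Ai(a+s)$ and $g(s)=\Ai(a'+s)$. Then $J^*\chi_aJ=H_f^2$ and $J^*\chi_{a'}J=H_g^2$, while $J^*\rho\chi_{a'}J$ has kernel
\[
\int_{a'}^\infty\Ai(2x-y+s)\Ai(y+t)\,dy=\int_t^\infty f(s+t-w)g(w)\,dw .
\]
Hence $J^*\Lambda J=-H_f^2-H_g^2+Y$, and in particular $K\Lambda K$ is trace class. The antisymmetric part of $\Lambda$ contributes nothing to the traces, so $\tr K_N\Lambda K_N\to\tr K\Lambda K$.

For a trace class operator $A$ we have $\det(1+A)=\det_2(1+A)e^{\tr A}$, and the regularized determinant $\det_2$ is continuous in Hilbert-Schmidt norm. Therefore~\eqref{eq:andreief} converges to $\det(1-H_f^2-H_g^2+Y)$. The claim follows from Lemma~\ref{lem:hankel}, since $\det(1-H_f^2)=F_2(a)$ and $\det(1-H_g^2)=F_2(a')$ \cite{TW94}.
\end{proof}

\subsection{Completion of the proof}

Write $\bar F:=1-F_2$, so that $p=\bar F(x)$. The GUE Tracy-Widom density is log-concave \cite[Corollary 5]{BKM24}, and hence so is $\bar F$. Thus
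\begin{equation}\label{eq:lc}
\bar F(2x-a)\le p^2/\bar F(a).
\end{equation}
For $a\le x$ set $\theta(a):=2\log(\bar F(a)/p)$. This function is bounded and nonnegative, and $\theta(a)=\int_a^x2\,dF_2/\bar F$. Apply Lemma~\ref{lem:cond} with $\theta=\theta(h_N(0))$. By Fubini's theorem,
\[
\begin{split}
\Prob[C(h_N)>x]\le{}&\Prob[h_N(0)\ge x]+\E\big[e^{-\theta(h_N(0))}1_{\{h_N(0)<x\}}\big]\\
&+\int_{-\infty}^x\E\big[(1-D)1_{\{h_N(0)<a\}}\big]\frac{2\,dF_2(a)}{\bar F(a)} .
\end{split}
\]
The set of functions with $h[\alpha,\beta]>x$ for some $\alpha,\beta\le L$ is open in the uniform topology on $[-L,L]$. The convergence of~\eqref{eq:edge}, followed by $L\to\infty$, gives $\Prob[\CC>x]\le\liminf_N\Prob[C(h_N)>x]$. By Lemma~\ref{lem:limit} and bounded convergence,
\[
\Prob[\CC>x]\le p+\int_{-\infty}^x\left(\frac{p^2}{\bar F(a)^2}+\frac{2F_2(a)\bar F(2x-a)}{\bar F(a)}\right)dF_2(a).
\]
Using~\eqref{eq:lc} and substituting $y=\bar F(a)$, we arrive at
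\[
\Prob[\CC>x]\le p+p^2\int_p^1\frac{3-2y}{y^2}\,dy=4p-3p^2+2p^2\log p .
\]
This completes the proof of Theorem~\ref{thm:main}.

\begin{rmk}
Several ingredients have earlier relatives. The reflection of non-intersecting bridges in a horizontal line underlies the formula of \cite{NR17} for their maximum. After time inversion, $S$ is the supremum of a Dyson Brownian motion with drifts, which was studied in \cite{FW20}. Inequality~\eqref{eq:BD} is a conditional analogue of $(1-F_1)^2\le1-F_2$, a consequence of the superposition relation of \cite{FR01}. The proof of Lemma~\ref{lem:hankel} uses the Wiener-Hopf calculus familiar from Toeplitz plus Hankel operators \cite{BE01}.
\end{rmk}

\section{Proof of Theorem~\ref{thm:sharp}}

We use the following asymptotics as $x\to+\infty$ (see \cite{BBD08}):
\begin{equation}\label{eq:tails}
\bar F(x)\sim\frac{e^{-\frac43x^{3/2}}}{16\pi x^{3/2}},\qquad
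\log F_2(-x)\sim-\frac{x^3}{12},\qquad
\log F_1(-x)\sim-\frac{x^3}{24}.
\end{equation}
Since $\CC\le\MM$, we have $F_1(2^{2/3}x)\le\Prob[\CC\le x]\le F_2(x)^2$. The logarithms of both bounds are asymptotic to $-|x|^3/6$ as $x\to-\infty$, which gives the second limit. For the first limit, by Theorem~\ref{thm:main}, it is enough to show that $\liminf_{x\to+\infty}\Prob[\CC>x]/\bar F(x)\ge4$.

Fix $\epsilon>0$ and put $L:=\sqrt x$ and $r:=4(1+\epsilon)\sqrt x$. Condition on the curve $h_2$ of Definition~\ref{defn:gibbs} and on the values $\Aipp(0)=x-u$ and $\Aipp(\pm L)=z_\pm$. If $u<0$, then $\CC>x$. Suppose that $u>0$. On $[-L,0]$ and $[0,L]$, the process consists of two independent bridges of variance $2$, conditioned to stay above $h_2$. They can be coupled to lie above the unconditioned bridges \cite[Lemma 2.6]{CH14}. An unconditioned bridge $\mathcal B$ from $(0,x-u)$ to $(L,z)$ satisfies
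\[
\Prob\left[\sup_{0<\tau\le L}\frac{\mathcal B(\tau)-x}{\tau}>\frac{z-x}{L}+w\right]=e^{-uw},\qquad w\ge0 .
\]
Let $\Gamma$ be a sum of two independent standard exponential variables, independent of $\Aip$. It follows that the sum $R_++R_-$ in~\eqref{eq:slopes} conditionally dominates $\Gamma/u-(2x-z_+-z_-)/L$.

If $\Aip(L)$ and $\Aip(-L)$ are both at least $-2\epsilon x$, then $(2x-z_+-z_-)/L\le r$. Hence
\[
\Prob[\CC>x]\ge\Prob\big[\Aip(0)>x-\Gamma/r\big]-2F_2(-2\epsilon x)=\E\big[\bar F(x-\Gamma/r)\big]-o(\bar F(x)),
\]
where we used~\eqref{eq:tails}. Also by~\eqref{eq:tails}, $\bar F(x-\Gamma/r)/\bar F(x)\to e^{\Gamma/(2+2\epsilon)}$. Fatou's lemma yields
\[
\liminf_{x\to+\infty}\frac{\Prob[\CC>x]}{\bar F(x)}\ge\E\,e^{\Gamma/(2+2\epsilon)}=\left(\frac{2+2\epsilon}{1+2\epsilon}\right)^2 .
\]
Letting $\epsilon\downarrow0$ completes the proof.

\section{Proof of Theorem~\ref{thm:gibbs}}\label{sec:gibbs}

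Let $\mathcal F_{\alpha,\beta}$ be generated by $h_2$ and by $h$ outside $(-\alpha,\beta)$. A Brownian bridge on $[-\alpha,\beta]$ is the sum of its chord, a centered Gaussian multiple of the tent function with peak at $0$, and an independent Gaussian process vanishing at $0$. Both weights $\Phi_I$ are nondecreasing and log-concave in $h$. So the conditional density of $h(0)$ given $\mathcal F_{\alpha,\beta}$ is a Gaussian density centered at $h[\alpha,\beta]$, multiplied by a bounded nondecreasing function. By Pr\'ekopa's theorem, that function is also log-concave. In particular, if $h[\alpha,\beta]>x$ and $u>0$, then the density at $x-u$ is at most the density at $x+u$.

Fix $L>0$ and let $Q$ be the conditional law given $\mathcal F_{L,L}$. Suppose that $E$ is a finite disjoint union of events, each of which, for some $\alpha,\beta\le L$, belongs to $\mathcal F_{\alpha,\beta}$ and implies $h[\alpha,\beta]>x$. Summing over these events, we obtain the inequality of measures
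\begin{equation}\label{eq:reflect}
Q[E,\ x-h(0)\in du]\le Q[h(0)-x\in du],\qquad u>0 .
\end{equation}
It extends to increasing unions of such events $E$.

If $\mathcal N$ is finite and $L$ is large, the event in~\eqref{eq:two} is of this form: split it according to the largest interval with $h[\alpha,\beta]>x$. Integrating~\eqref{eq:reflect} gives~\eqref{eq:two}. The general case follows by exhausting a countable dense subset of $\mathcal N$.

We turn to~\eqref{eq:four}. Define $R_\pm$ by~\eqref{eq:slopes} with $\tau\le L$. After averaging and letting $L\to\infty$, it suffices to prove that
\begin{equation}\label{eq:goal}
Q[R_++R_->0]\le4\,Q[h(0)>x].
\end{equation}
Let $\varphi$ be the log-concave density of $h(0)$ under $Q$. We may assume that $Q[h(0)<x]>0$. Then $\varphi$ is positive on a neighborhood of $[x,\infty)$.

Fix a rational $v$ and a finite grid in $(0,L]$. Consider the event that $h(\beta)>x+v\beta$ and $h(-\alpha)>x-v\alpha$ for some grid points $\alpha,\beta$. Splitting according to the largest such $\alpha$ and the largest such $\beta$, we see that~\eqref{eq:reflect} applies. On refining the grid, these events increase to $\{R_+>v,\ R_->-v\}$.

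Let $Q_u$ be $Q$ conditioned on $h(0)=x-u$. Since $\Phi_{[-L,L]}=\Phi_{[-L,0]}\Phi_{[0,L]}$, the variables $R_+$ and $R_-$ are independent under $Q_u$. Hence, for almost every $u>0$ with $\varphi(x-u)>0$,
\begin{equation}
Q_u[R_+>v]\,Q_u[R_->-v]\le\eta:=\frac{\varphi(x+u)}{\varphi(x-u)}\qquad\text{for all rational }v .
\end{equation}
Put $G_\pm(w):=Q_u[R_\pm\ge w]$. If $R_++R_->0$, there is a rational $v\in(-R_-,R_+)$, and so $G_+(R_+)G_-(R_-)\le\eta$. The two factors are independent, and each stochastically dominates a uniform variable. By~\eqref{eq:unif},
\[
Q_u[R_++R_->0]\le\eta\big(1+\log_+(1/\eta)\big),
\]
where $\log_+:=\max(\log,0)$; the bound is trivial when $\eta>1$. Log-concavity gives $1/\eta\le(\varphi(x)/\varphi(x+u))^2$. Integrating against $\varphi(x-u)\,du$ and adding $Q[h(0)>x]$, we find
\begin{equation}\label{eq:entropy}
Q[R_++R_->0]\le2\,Q[h(0)>x]+2\int_x^\infty\varphi(y)\log_+\frac{\varphi(x)}{\varphi(y)}\,dy .
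\end{equation}

Let $y_0$ maximize $\varphi$ on $[x,\infty)$. The integrand vanishes on $[x,y_0]$. For almost every $y>y_0$, concavity of $\log\varphi$ shows that it is at most
\[
\varphi(y)\log\frac{\varphi(y_0)}{\varphi(y)}\le-(y-y_0)\varphi'(y).
\]
After integration by parts, the integral in~\eqref{eq:entropy} is therefore at most $\int_{y_0}^\infty\varphi\le Q[h(0)>x]$. This proves~\eqref{eq:goal}.

\section{A formula for the distribution function}\label{sec:formula}

The maximum $\MM$ of $\Aipp$ is almost surely attained at a single point $\TT$ \cite[Theorem 4.3]{CH14}. The joint density of $(\MM,\TT)$ is known explicitly, in terms of Fredholm determinants \cite{MQR13} and of the Painlev\'e II equation \cite{S12, BLS12}. It determines the law of $\CC$ as follows.

\begin{thm}\label{thm:formula}
For almost every $x\in\R$,
\begin{equation}\label{eq:formula}
\Prob[\CC\le x]=\E\left[\max\left\{1,\frac{|\TT|}{\sqrt{x-\MM}}\right\}1_{\{\MM<x\}}\right].
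\end{equation}
Moreover, $\E\,\CC=\E\,\MM-\E\,\TT^2$.
\end{thm}

\begin{proof}
We tilt the process, as in \cite{G89}, and count level crossings, as in Rice's formula. Let
\[
m(v):=\sup_\tau\big(\Aipp(\tau)+2v\tau\big)=v^2+\sup_\tau\big(\Aip(\tau)-(\tau-v)^2\big).
\]
By stationarity, for each $v$ the maximizer $\tau(v)$ is almost surely unique, and $(m(v),\tau(v))$ has the law of $(\MM+v^2,\TT+v)$. The function $m$ is finite and convex, tends to $+\infty$ as $v\to\pm\infty$, and satisfies $m'(v)=2\tau(v)$ almost everywhere. Its minimum is $\CC$, because the concave majorant is the infimum of the lines lying above $\Aipp$.

Consequently $m$ takes each value above $\CC$ exactly twice, and for measurable $g\ge0$,
\[
2\int_\CC^\infty g(x)\,dx=\int_\R g(m(v))|m'(v)|\,dv .
\]
Taking expectations gives
\[
\int_\R g(x)\Prob[\CC\le x]\,dx=\E\int_\R g(\MM+v^2)|\TT+v|\,dv=\E\int_0^\infty g(\MM+v^2)\,2\max\{v,|\TT|\}\,dv .
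\]
The substitution $x=\MM+v^2$ proves~\eqref{eq:formula}. Finally, $\CC$ is integrable since $\Aip(0)\le\CC\le\MM$, and
\[
\E[\MM-\CC]=\int_\R\big(\Prob[\CC\le x]-\Prob[\MM\le x]\big)dx=\E\int_0^{\TT^2}\Big(\frac{|\TT|}{\sqrt s}-1\Big)ds=\E\,\TT^2 . \qedhere
\]
\end{proof}

\end{document}
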